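# Adversarially Robust Generalization Reduces to Generative Modeling and Standard Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an adversarially robust classifier can take far more samples than learning an accurate one. We show that, for arbitrary distributions, the cost of an adaptive adversary is controlled by how well the data can be modeled generatively. Given any generative model at KL divergence $\kappa$ from the data, robust learning reduces to $O(\kappa)$ standard learning problems. In each of them, the inputs pass through a fixed corruption that the learner knows. The number of problems does not depend on the dimension, the perturbation set, or any hypothesis class, and $\kappa$ may be much larger than one.

Consequently, if $b$ samples suffice under every fixed corruption, then a family of $N$ distributions is robustly learnable from $O(b+\sqrt{b\log N})$ samples. The previous general bound was $O(\log N)$. At a constant-factor cost in error, only $b$ of the samples need labels. Conversely, a robust classifier improves the likelihood of any concentrated generative model that ignores the label. We use this converse to show that our sample bounds are optimal up to constant factors.

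## 1 Introduction

Accurate classifiers can often be fooled by small changes to their input [25]. Schmidt, Santurkar, Tsipras, Talwar, and Mądry [23] identified a statistical reason. In a mixture of two Gaussians in $\mathbb R^d$, one sample suffices for high accuracy, but every algorithm needs roughly $\sqrt d$ samples for $\ell_\infty$-robustness. In a similar Bernoulli model, there is no gap at all. They asked which general properties of a distribution make robust generalization hard, and how large the gap can be.

Two later developments make these questions more pressing. First, the worst-case robust sample complexity of a hypothesis class has the same order as its standard sample complexity [14, 18]. The gap is therefore specific to the distribution, and capacity bounds do not detect it. Second, large practical gains in robustness have come from generative models fitted to the original training set [12, 24]. Their samples carry no new information, and a small network can distinguish them from real images almost perfectly [24]. So their usefulness cannot rest on closeness to the data in total variation.

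We study the following question:

> *For an arbitrary family of distributions, what limits the amount of extra data that robust generalization can require?*

An adversary can do two kinds of harm. It can erase a useful feature in a way that does not depend on the classifier. Coping with one such fixed corruption is an ordinary learning problem on a modified distribution. The adversary can also adapt to the trained classifier and exploit its sampling errors. This second effect has no counterpart in standard learning, and it accounts for the whole $\sqrt d$ gap in the Gaussian model.

Our main theorem bounds the second effect in general. If $b$ samples suffice under each fixed corruption, and we have a generative model at KL divergence $\kappa\ge1$ from the data, then $O(b\kappa)$ samples suffice for robustness. The product $b\kappa$ cannot be improved. When the generative model must itself be learned, balancing the two costs gives the geometric mean of $b$ and the description length of the distribution.

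The reduction performs adversarial training only on the synthetic distribution. Real data is used only by a standard learner. If the resulting classifier is not robust on real data, we obtain a definite improvement in the likelihood of the generative model. This can happen only $O(\kappa)$ times. The results concern sample size, and we make no claim about running time.

### 1.1 A motivating example: A generative model that has seen no data

In the Gaussian model of [23], the label $y\in\{\pm1\}$ is uniform and $x\sim\mathcal N(y\theta,\sigma^2I)$, where $\|\theta\|_2=\sqrt d$ and $\sigma=c\,d^{1/4}$. The classifier $\operatorname{sgn}\langle y_1x_1,\cdot\rangle$ built from one sample remains accurate under any perturbation rule of $\ell_\infty$-size $1/4$ that is chosen independently of that sample. The universal perturbation in the lower bound of [23] is not of this kind, since it is computed from the training set.

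Now consider the generative model that outputs pure noise $\mathcal N(0,\sigma^2I)$ with an independent label. Its total variation distance from the data tends to one, and training on it alone is useless. Its KL divergence, however, is only $d/(2\sigma^2)=O(\sqrt d)$. Our theorem turns these two facts into a robust learner with $O(\sqrt d)$ samples, using nothing else about Gaussians. The general bounds of [7, 14] give $O(d)$.

### 1.2 Outline of the paper

Section 2 states our results and Section 3 proves the reduction. Sections 4 and 5 prove matching lower bounds in two data models. We then discuss related work and open problems. The remaining proofs are in the appendices.

## 2 Theoretical Results

Inputs lie in a separable metric space $\mathcal X$, and labels lie in $\{\pm1\}$. A perturbation map assigns to each $x$ a set $\mathcal B(x)$ containing $x$. We assume that $\{(x,z):z\in\mathcal B(x)\}$ is open. This covers open balls of any norm on $\mathbb R^d$, and arbitrary perturbation sets on a countable domain such as digitized images or text. Classifiers are Borel functions. Learners may be randomized, and their predictions are jointly Borel in the sample, the random seed, and the input. Logarithms are natural.

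**Definition 1 (Standard and robust error).** For a distribution $P$ on $\mathcal X\times\{\pm1\}$ and a classifier $f$, let
$$\operatorname{err}_P(f)=\Pr_P[f(x)\ne y],\qquad \operatorname{rob}_P(f)=\Pr_P[\exists z\in\mathcal B(x):f(z)\ne y].$$

**Definition 2 (Corruption).** A corruption $a$ is a Markov kernel that maps $(x,y)$ to a random point $z\in\mathcal B(x)$. We write $P^a$ for the law of $(z,y)$ when $(x,y)\sim P$.

**Definition 3 (Sample complexities).** Let $\mathcal P$ be a family of distributions. Learners receive i.i.d. samples from an unknown $P\in\mathcal P$, and their guarantees must hold for all such $P$.

- $n_{\rm std}(\alpha)$ is the least sample size at which some learner achieves $\mathbb E\operatorname{err}_P\le\alpha$.
- $n_{\rm cor}(\alpha)$ is the least sample size at which, for every corruption $a$, some learner achieves $\mathbb E\operatorname{err}_{P^a}\le\alpha$. The learner may depend on $a$.
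- $n_{\rm rob}(\alpha)$ is the least sample size at which some learner achieves $\mathbb E\operatorname{rob}_P\le\alpha$.

Clearly $n_{\rm std}\le n_{\rm cor}\le n_{\rm rob}$. A learner that knows $a$ can apply it to its own training set. Hence $n_{\rm cor}$ is at most the largest *standard* sample complexity of the families $\{P^a:P\in\mathcal P\}$.

### 2.1 From generative models to robust classifiers

A generative model is any distribution $Q$ on $\mathcal X\times\{\pm1\}$. Our main theorem assumes nothing about $P$ or about the standard learner.

**Theorem 4.** *There is a procedure with the following property. It takes a generative model $Q$ and parameters $k\ge1$, $\lambda\in(0,\frac12]$, and $\tau>0$. In round $j=1,\dots,k$, it produces a classifier $F_j$ and a corruption $a_j$, and then receives an arbitrary classifier $f_j$. For every distribution $P$,*
$$\frac1k\sum_{j=1}^k\operatorname{rob}_P(F_j)\;\le\;\frac{1+2\lambda}{k}\sum_{j=1}^k\operatorname{err}_{P^{a_j}}(f_j)+\frac{2\,\mathrm{KL}(P\|Q)}{\lambda k}+2\tau. \tag{1}$$

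In applications, $f_j$ is the output of a standard learner for $P^{a_j}$, and we return $F_J$ for a uniformly random $J$. Let $\gamma\in(0,1]$ and $\mathrm{KL}(P\|Q)\le\kappa$. Choosing $\lambda=\tau=\gamma/6$ and $k\ge36\kappa/\gamma^2$ gives
$$\mathbb E\operatorname{rob}_P(F_J)\le\mathbb E\operatorname{err}_{P^{a_J}}(f_J)+\gamma. \tag{2}$$
No perfectly robust classifier is required. In particular, since $\operatorname{err}_{P^a}(h)\le\operatorname{rob}_P(h)$, a standard learner that competes with a class $\mathcal H$ yields a classifier that competes with the most robust member of $\mathcal H$.

Models with infinite KL divergence can be used if we allow some slack in the radius.

**Corollary 5.** *Let $\mathcal X=\mathbb R^d$ and $\rho>0$. Suppose $P$ and $Q$ have a coupling with equal labels and $\mathbb E\|x-x'\|_2^2\le W^2$. Suppose a standard learner achieves expected error $\alpha$ on $P^a$ for every corruption $a$ of $\ell_\infty$-radius $\varepsilon+2\rho$. Then $O(1+W^2\log(8d/\gamma)/(\rho\gamma)^2)$ calls to it suffice for expected robust error $\alpha+\gamma$ at radius $\varepsilon$.*

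### 2.2 Sample complexity

We say that $\mathcal P$ is *$(m,\kappa)$-generable* if some estimator maps $m$ samples to a model $Q$ with $\mathbb E\,\mathrm{KL}(P\|Q)\le\kappa$ for every $P\in\mathcal P$. We require the estimator to have countably many possible outputs, as it does whenever its output has a finite description. The case $m=0$ is a fixed, pretrained model.

**Theorem 6.** *If $\mathcal P$ is $(m,\kappa)$-generable and $n_{\rm cor}(\alpha)\le b$, then for every $\gamma>0$,*
$$n_{\rm rob}(\alpha+\gamma)\;\le\;m+b+\frac{16(\alpha+\gamma)}{\gamma^2}\,b\,\kappa .$$

This gives a property that every family with a large gap must have. Suppose $n=n_{\rm rob}(\alpha+\gamma)$ is finite and $n\ge4b>0$. Then every estimator with $n/2$ samples has worst-case KL risk at least $\gamma^2n/(64b)$. So a gap by a factor $G$ can persist only while generative modeling is still off by $\Omega(G)$ nats per example.

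**Corollary 7.** *Let $n_{\rm cor}(\alpha)\le b$. Suppose there are $N$ distributions $Q_1,\dots,Q_N$ with $\min_i\mathrm{KL}(P\|Q_i)\le\eta$ for all $P\in\mathcal P$. Then*
$$n_{\rm rob}(\alpha+\gamma)\;\le\;1+b+\frac{8}{\gamma}\sqrt{b\log N}+\frac{16\,b\,\eta}{\gamma^2}.$$

For a finite family we can take $\eta=0$. Up to an arbitrarily small constant slack in the error, we obtain
$$n_{\rm cor}\;\le\;n_{\rm rob}\;\lesssim\;n_{\rm cor}+\sqrt{n_{\rm cor}\log|\mathcal P|}.$$
The two models of [23] are the two extremes of this inequality. The Bernoulli model attains the left side, because thresholding undoes the perturbation. The Gaussian model attains the right side (Theorem 10). No family of $2^{O(d)}$ distributions with $n_{\rm cor}=O(1)$ has a gap of larger order than $\sqrt d$.

**Why corruptions appear.** One cannot replace $n_{\rm cor}$ by $n_{\rm std}$. To see this, we plant a fragile feature as in [7]. For an unknown $h\in\{\pm1\}^p$, draw $i\in[p]$ uniformly and set $y=h_i$ and $x=(i,y)$. Allow the adversary to replace the second coordinate by $0$. Then $n_{\rm std}=0$, and the uniform distribution on $[p]\times\{-1,0,1\}\times\{\pm1\}$ is at KL divergence $\log6$. Once the feature is erased, $n$ samples leave error at least $\frac12(1-n/p)$ for a random $h$. So $n_{\rm cor}(\frac14)\ge p/2$.

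**Unlabeled data.** The additional samples do not need labels.

**Theorem 8.** *Let $n_{\rm cor}(\alpha)\le b$ with $b\ge1$, and let $\gamma\in(0,1]$. Suppose the input marginals of $\mathcal P$ are $(m,\kappa)$-generable from unlabeled samples. Then $b$ labeled and $m+O(b(\kappa+1)/\gamma^4)$ unlabeled samples suffice for expected robust error $3\alpha+\gamma$. For a family of $N$ distributions and fixed $\gamma$, this requires $O(b+\sqrt{b\log N})$ unlabeled samples.*

Carmon et al. [8] showed that $b$ labels and $O(\sqrt{bd})$ unlabeled points suffice in the Gaussian model. Theorem 8 gives the same counts for every family of size $2^{O(d)}$, when $b\le d$.

### 2.3 From robust classifiers to generative models

Let $\mathcal B(x)$ be the open ball of radius $\varepsilon$ in a norm on $\mathbb R^d$. A distribution $\nu$ is *$\sigma$-concentrated* if $\mathbb E_\nu e^{t(\varphi-\mathbb E_\nu\varphi)}\le e^{t^2\sigma^2/2}$ for all real $t$ and all bounded $1$-Lipschitz $\varphi$. For the Euclidean norm, $\mathcal N(0,\sigma^2I)$ is $\sigma$-concentrated [6, Theorem 5.5].

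**Theorem 9.** *Let $Q$ draw $x$ from a $\sigma$-concentrated distribution, with an independent uniform label. Let $\alpha\le\frac12$. There is an explicit map $f\mapsto Q_f$ from classifiers to generative models with the following property. If $P$ has uniform labels and $f$ is a random classifier with $\mathbb E\operatorname{rob}_P(f)\le\alpha$, then*
$$\mathbb E\,\mathrm{KL}(P\|Q_f)\;\le\;\mathrm{KL}(P\|Q)-\frac{(1-2\alpha)^2\varepsilon^2}{2\sigma^2}.$$

Thus a robust learner must make progress on density estimation, whether or not it was designed to. This yields matching lower bounds.

**Theorem 10.** *Let $d\ge40000$, $1\le b\le d$, and $\sigma^2=\sqrt{bd}/200$. Consider the Gaussian model with $\theta\in\{\pm1\}^d$ and $\ell_2$-perturbations of radius $\sqrt d/4$. This family has $n_{\rm cor}(0.01)\le b$ and is $(0,\kappa)$-generable with $\kappa=100\sqrt{d/b}$. Moreover,*
$$n_{\rm rob}(\tfrac14)+1\;\ge\;\frac{\sigma^2}{128}\;=\;\Omega(b\kappa)\;=\;\Omega\big(\sqrt{b\log|\mathcal P|}\big).$$

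Varying $d$ and $b$ shows that, at fixed accuracy, both the product $b\kappa$ and the geometric mean are optimal up to constants throughout their range.

By Corollary 7, a wider gap requires a richer family. Unknown covariances are enough.

**Definition 11 (Subspace model).** Let $d$ be even. Let $\Pi_{+1}$ and $\Pi_{-1}$ be the orthogonal projections onto an unknown $d/2$-dimensional subspace and its orthogonal complement. Draw $y$ uniformly and $x\sim\mathcal N(0,\Pi_y+\frac1{16}\Pi_{-y})$.

**Theorem 12.** *The subspace model is $(0,d/2)$-generable. For large $d$, it has $n_{\rm cor}(0.01)\le4000$ for both perturbation sets below, while*
$$n_{\rm rob}(\tfrac14)\ge\begin{cases}d/800&\text{for $\ell_2$-radius }\sqrt d/10,\\ d/(1600\log 2d)&\text{for $\ell_\infty$-radius }1/10.\end{cases}$$

Theorem 6 gives the upper bound $n_{\rm rob}(0.02)=O(d)$. So two Gaussian classes can have a gap linear in $d$, even though every fixed corruption can be handled with a constant number of samples.

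## 3 Upper Bounds from Generative Models

We start with a form of the known duality between robust classifiers and corruptions [3, 21]. For a given distribution, one corruption makes standard classification as hard as robust classification. Appendix A.1 proves the version we need.

**Lemma 13.** *For every distribution $Q$ and every $\tau>0$, there are a classifier $F$, a corruption $a$, and a finite set $Z\subseteq\mathcal X$ such that every classifier $f$ satisfies*
$$\operatorname{rob}_Q(F)\;\le\;\Pr_{(z,y)\sim Q^a}[z\in Z\text{ and }f(z)\ne y]+\tau .$$

The lemma turns a standard learner into a test of the generative model. Under $Q$, no classifier facing $a$ does noticeably better than $F$ does against a worst-case adversary. If a classifier trained on real data does better under $P$, then the difference between the two losses distinguishes $P$ from $Q$. We reweight $Q$ by this difference.

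**The procedure.** Set $Q_1=Q$. In round $j$:

1. Apply Lemma 13 to $Q_j$ to obtain $F_j$, $a_j$, and $Z_j$. Receive $f_j$.
2. Define
$$r_j(x,y)=\mathbf 1[\exists z\in\mathcal B(x):F_j(z)\ne y],\qquad \ell_j(x,y)=\Pr_{z\sim a_j(x,y)}[z\in Z_j,\ f_j(z)\ne y].$$
3. Let $w_j=1+\lambda(r_j-\ell_j)$, and set $dQ_{j+1}=w_j\,dQ_j/\mathbb E_{Q_j}w_j$.

The function $r_j$ is measurable because $\{x:\mathcal B(x)\cap A\ne\emptyset\}$ is open for every set $A$.

*Proof of Theorem 4.* We may assume that $\mathrm{KL}(P\|Q)$ is finite. Since $w_j\in[\frac12,\frac32]$, every $\mathrm{KL}(P\|Q_j)$ is then finite. Lemma 13 gives $\mathbb E_{Q_j}r_j\le\mathbb E_{Q_j}\ell_j+\tau$, whatever $f_j$ is. Hence
$$\log\mathbb E_{Q_j}w_j\le\lambda\tau .$$

For $r,\ell\in[0,1]$, we have
$$\log(1+\lambda(r-\ell))\ge r\log(1+\lambda)-\ell\log\tfrac1{1-\lambda}.$$
Indeed, the left side is concave, the right side is linear, and the inequality holds at the four corners of the square. Also, $\mathbb E_Pr_j=\operatorname{rob}_P(F_j)$ and $\mathbb E_P\ell_j\le\operatorname{err}_{P^{a_j}}(f_j)$. Therefore
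$$\begin{aligned}\mathrm{KL}(P\|Q_j)-\mathrm{KL}(P\|Q_{j+1})&=\mathbb E_P\log w_j-\log\mathbb E_{Q_j}w_j\\&\ge\operatorname{rob}_P(F_j)\log(1+\lambda)-\operatorname{err}_{P^{a_j}}(f_j)\log\tfrac1{1-\lambda}-\lambda\tau .\end{aligned}$$

Let $R$ and $L$ be the averages over $j$ of $\operatorname{rob}_P(F_j)$ and $\operatorname{err}_{P^{a_j}}(f_j)$. Summing over $j$ and using $\mathrm{KL}(P\|Q_{k+1})\ge0$ gives
$$R\log(1+\lambda)\le L\log\tfrac1{1-\lambda}+\frac{\mathrm{KL}(P\|Q)}k+\lambda\tau .$$
For $\lambda\le\frac12$, we have $\log(1+\lambda)\ge\lambda/(1+\lambda/2)$ and $\log\frac1{1-\lambda}\le\lambda(1+\lambda)$. Since $(1+\lambda)(1+\lambda/2)\le1+2\lambda$ and $1+\lambda/2\le2$, inequality (1) follows. ∎

*Proof of Theorem 6.* Use $m$ samples to obtain $Q$. Run the procedure with
$$\lambda=\frac{\gamma}{4(\alpha+\gamma)},\qquad k=1+\left\lfloor\frac{16(\alpha+\gamma)\kappa}{\gamma^2}\right\rfloor,\qquad \tau=\frac\gamma4-\lambda\alpha>0.$$
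In round $j$, obtain $f_j$ by running the learner for $a_j$ on $b$ fresh samples. Return $F_J$ for a uniform $J$.

The procedure reads $f_j$ only on the finite set $Z_j$, so it has finitely many possible histories for each $Q$. Hence only countably many corruptions and output classifiers can arise, and the resulting learner is measurable.

The corruption $a_j$ is determined before the $j$-th block of samples is drawn, so $\mathbb E\operatorname{err}_{P^{a_j}}(f_j)\le\alpha$. Taking expectations in (1) gives
$$\mathbb E\operatorname{rob}_P(F_J)\le\alpha+2\lambda\alpha+\frac\gamma2+2\tau=\alpha+\gamma .$$
The total number of samples is $m+kb$. ∎

With more than two labels, Theorem 4 holds with the right side of (1) doubled. See Appendix A.1.

## 4 Lower Bounds for the Gaussian Model

We first convert a classifier into a Lipschitz score. Let $A_\pm=\{x:f(x)=\pm1\}$ and define
$$\varphi_f(x)=\min\{\varepsilon,\operatorname{dist}(x,A_-)\}-\min\{\varepsilon,\operatorname{dist}(x,A_+)\}.$$

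**Lemma 14.** *The function $\varphi_f$ is $1$-Lipschitz, and $\mathbb E_P[y\varphi_f(x)]\ge\varepsilon(1-2\operatorname{rob}_P(f))$.*

*Proof.* On each of $A_+$ and $A_-$, one term vanishes and the other is $1$-Lipschitz. If $x\in A_+$ and $x'\in A_-$, the segment between them contains a point in the closure of both sets. So
$$|\varphi_f(x)-\varphi_f(x')|\le\operatorname{dist}(x,A_-)+\operatorname{dist}(x',A_+)\le\|x-x'\|.$$
Finally, $y\varphi_f(x)=\varepsilon$ when $(x,y)$ is robustly classified, and $y\varphi_f(x)\ge-\varepsilon$ always. ∎

**Lemma 15.** *Let $Q$ be as in Theorem 9, with input distribution $\nu$, and let $P$ have uniform labels. Let $\varphi$ be a random, bounded, $1$-Lipschitz function with $\mathbb E\,\mathbb E_P[y\varphi(x)]\ge\beta\ge0$. Put $t=\beta/\sigma^2$. Let $Q'$ have uniform labels and class-conditional laws proportional to $e^{ty\varphi(x)}\nu(dx)$. Then*
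$$\mathbb E\,\mathbb E_P\log\frac{dQ'}{dQ}\ge\frac{\beta^2}{2\sigma^2}.$$

*Proof.* By concentration,
$$\log\frac{dQ'}{dQ}(x,y)=ty\varphi(x)-\log\mathbb E_\nu e^{ty\varphi}\ge ty\varphi(x)-ty\,\mathbb E_\nu\varphi-\frac{t^2\sigma^2}2 .$$
The middle term has mean zero because $y$ is uniform. The expectation is therefore at least $t\beta-t^2\sigma^2/2=\beta^2/(2\sigma^2)$. ∎

Theorem 9 follows by taking $\varphi=\varphi_f$, $\beta=\varepsilon(1-2\alpha)$, and $Q_f=Q'$. To obtain a lower bound, it remains to limit how much likelihood $n$ samples can gain.

**Lemma 16.** *Let $\theta$ be uniform on $\{\pm1\}^d$, and let $Q$ draw $x\sim\mathcal N(0,\sigma^2I)$ with an independent uniform label. For any model $Q'\ll Q$ computed from $n$ samples of the Gaussian model, a fresh sample $(x,y)$ satisfies*
$$\mathbb E\log\frac{dQ'}{dQ}(x,y)\le\frac{d(n+1)}{\sigma^4}.$$

*Proof.* Let $S$ be the training set, and let $\mu_S$ be the conditional law of $(x,y)$ given $S$. Since $\mathrm{KL}(\mu_S\|Q')\ge0$, the left side is at most $\mathbb E\,\mathrm{KL}(\mu_S\|Q)$.

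Given $S$, the coordinates of $\theta$ are independent, with means $m_i$. Under $\mu_S$, the vector $yx$ is independent of $y$ and has independent coordinates with laws
$$\mu_i=\tfrac{1+m_i}2\mathcal N(1,\sigma^2)+\tfrac{1-m_i}2\mathcal N(-1,\sigma^2).$$
Let $u,u'$ be independent signs with mean $m_i$. The bound $\mathrm{KL}\le\log(1+\chi^2)$ gives
$$\mathrm{KL}(\mu_i\|\mathcal N(0,\sigma^2))\le\log\mathbb Ee^{uu'/\sigma^2}=\log\big(\cosh\sigma^{-2}+m_i^2\sinh\sigma^{-2}\big)\le\frac1{2\sigma^4}+\frac{m_i^2}{\sigma^2}.$$

Only the $i$-th coordinates of the vectors $y_jx_j$ carry information about $\theta_i$. By Pinsker's inequality,
$$\mathbb Em_i^2\le2I(\theta_i;S)\le2n\,\mathrm{KL}(\mathcal N(1,\sigma^2)\|\mathcal N(0,\sigma^2))=n/\sigma^2 .$$
Summing over $i$ completes the proof. ∎

*Proof of Theorem 10.* The model $Q$ of Lemma 16 satisfies $\mathrm{KL}(P\|Q)=d/(2\sigma^2)=\kappa$ for every $P$ in the family. The bound on $n_{\rm cor}$ is in Appendix B.1.

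Suppose $n$ samples give expected robust error at most $\frac14$. By Theorem 9, they yield a gain in log-likelihood of at least $\varepsilon^2/(8\sigma^2)=d/(128\sigma^2)$ for every $\theta$. Averaging over $\theta$ and applying Lemma 16 gives $n+1\ge\sigma^2/128$. ∎

## 5 Lower Bounds for the Subspace Model

A rotation argument, in the spirit of [20], treats all norms at once. Let $M=\mathbb E\|u\|$, where $u$ is uniform on the Euclidean unit sphere. For $\ell_2$ we have $M=1$. For $\ell_\infty$ we have $M\le\sqrt{2\log(2d)/d}$, because $\mathbb Ee^{tu_i}\le e^{t^2/(2d)}$.

**Lemma 17.** *Let $\mathcal P$ be closed under orthogonal maps of the input. Suppose a learner has expected robust error at most $\frac14$ at radius $\varepsilon$. Then there is a function $\psi(S,x)$ of the training set and the test input such that:*

1. *$\psi(US,Ux)=\psi(S,x)$ for every orthogonal $U$;*
2. *$\psi(S,\cdot)$ is $M$-Lipschitz in the Euclidean norm;*
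3. *$\mathbb E[y\psi(S,x)]\ge\varepsilon/2$ under every $P\in\mathcal P$.*

*Proof.* Let $f_S$ be the learner's output. Set $\psi(S,x)=\mathbb E\,\varphi_{f_{US}}(Ux)$, averaging over a Haar-random orthogonal $U$ and the learner's seed. The first property follows from the invariance of Haar measure. The second follows from Lemma 14 and $\mathbb E\|U(x-x')\|=M\|x-x'\|_2$. For the third, apply Lemma 14 to each rotation of $P$. ∎

*Proof of Theorem 12.* The model that draws $x\sim\mathcal N(0,I)$ with an independent uniform label is at KL divergence $\frac d4(\log16-\frac{15}{16})\le\frac d2$. The bound on $n_{\rm cor}$ is in Appendix B.2.

Suppose $n<d$ samples give expected robust error at most $\frac14$. Fix any $P$ in the family. Let $\Pi_S$ project onto the span of the training inputs, and let $x'$ be $(I-\Pi_S)x$ rescaled to length $\|x\|_2$. This is well defined almost surely. We have
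$$\|x-x'\|_2^2=\|\Pi_Sx\|_2^2+\big(\|x\|_2-\|(I-\Pi_S)x\|_2\big)^2\le2\|\Pi_Sx\|_2^2 .$$
Since $x$ is independent of $S$ and $\mathbb E xx^\top\preceq I$, we also have $\mathbb E\|\Pi_Sx\|_2^2\le n$.

The orthogonal maps that fix the training inputs act transitively on each sphere in the orthogonal complement of their span. So $\psi(S,x')$ depends only on $S$ and $\|x\|_2$. The norm $\|x\|_2$ has the same law in both classes, and hence $\mathbb E[y\psi(S,x')]=0$. Therefore
$$\frac\varepsilon2\le\mathbb E\big[y(\psi(S,x)-\psi(S,x'))\big]\le M\sqrt{2n}.$$
Thus $n\ge\varepsilon^2/(8M^2)$, which gives both bounds. ∎

## 6 Related Work

We focus on general sample bounds and on the role of generative models. Sharp results for particular Gaussian models appear in [3, 9, 23].

- Bubeck, Price, and Razenshteyn [7] show that $O(\log N)$ samples suffice for a family of $N$ distributions that admit robust classifiers. They note that this gives $O(d)$ in the Gaussian model. Since $n_{\rm cor}\le n_{\rm rob}$, Corollary 7 is never worse at fixed accuracy, and it is quadratically better when $n_{\rm cor}$ is constant.

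- Montasser [18] and Hanneke and Shaeiri [14] obtain optimal distribution-free bounds, linear in the VC dimension. Applied to linear and quadratic classifiers, these give $O(d)$ and $O(d^2)$ in our two models. Theorem 6 gives $O(\sqrt{bd})$ and $O(d)$. Bhattacharjee, Jha, and Chaudhuri [4] earlier proved a linear gap between standard and robust linear classification on separated data. Theorem 12 separates $n_{\rm rob}$ from the larger quantity $n_{\rm cor}$, for arbitrary classifiers.

- Feige, Mansour, and Schapire [10] and Montasser, Hanneke, and Srebro [19] reduce robust learning to standard learning by reweighting perturbed training points. The number of calls depends on the size of the perturbation sets, and generalization relies on the capacity of a hypothesis class. We reweight a generative model and avoid both dependences. The oracle lower bound of [19] does not apply, since it assumes no such model.

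- Gowal et al. [12] and Sehwag et al. [24] improve robustness with generated data. The former give sufficient conditions involving pseudo-label accuracy and coverage. The latter bound the loss in average robustness by a conditional Wasserstein distance, and use discriminators to select synthetic samples. In a quantum model, Barooti, Głuch, and Urbanke [2] use a generator that is close in Hellinger distance. In our result, the error of the generator determines the number of rounds and places no floor on the final robust error.

- Carmon et al. [8] and Uesato et al. [27] show that unlabeled data closes the gap in the Gaussian model. Attias, Hanneke, and Mansour [1] study the distribution-free version. The proof of Theorem 8 uses pseudo-labels as in these works, along with the enumeration of labelings from Hopkins et al. [16].

**Multiplicative weights.** Improving a distribution with distinguishers, using relative entropy as a potential, is a classical technique [11, 13, 15, 26]. Our contribution is the distinguisher. It combines the duality of [3, 21] with a standard learner, so that any excess robust error becomes progress in density estimation.

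**Robust classifiers as generative models.** Santurkar et al. [22] observed that robust classifiers can synthesize images, and Zhu et al. [29] interpreted this through energy-based models. Theorem 9 gives a quantitative guarantee of this kind. Its proof is the tilting argument behind the transport inequality of Bobkov and Götze [5].

## 7 Discussion and Future Directions

Our results divide the cost of robustness into two parts. The step from $n_{\rm std}$ to $n_{\rm cor}$ is the cost of losing fragile features, in the spirit of [17], and it is a question about standard learning. The step from $n_{\rm cor}$ to $n_{\rm rob}$ is the cost of an adversary who sees the trained classifier. We have bounded this second cost by the error of generative modeling and shown that the bound is attained.

**Future directions.**

**Efficient reductions.** Our procedure optimizes over all classifiers on a reweighted synthetic distribution. Under what conditions can adversarial training and guided sampling carry out these steps efficiently?

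**Individual families.** Our bounds are optimal as functions of $b$, $\kappa$, and $N$, but they are not tight for every family. The Bernoulli model is one example. A sharper divergence would ignore aspects of the data that no perturbation can exploit.

**Small radii.** Theorem 9 requires a likelihood gain of order $\varepsilon^2/\sigma^2$, while Theorem 4 may use up the whole divergence. For which distributions do $O(\varepsilon^2/\sigma^2)$ rounds suffice?

## A Omitted proofs for the upper bounds

### A.1 Duality

*Proof of Lemma 13.* Let $D$ be a countable dense subset of $\mathcal X$, written as an increasing union of finite sets $D_N$. For $u\in[-1,1]^D$, define
$$c_u(z,y)=\frac{1-y\,u(z)}2,\qquad R_N(u)=\mathbb E_Q\max_{z\in\mathcal B(x)\cap D_N}c_u(z,y),$$
where an empty maximum is zero. Each $R_N$ is continuous on the compact space $[-1,1]^D$, and $R_N$ increases with $N$. Let $v_N=\min R_N$ and $v=\lim v_N$.

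The sets $\{R_N\le v\}$ are closed, nonempty, and nested, so they have a common point $u$. By monotone convergence,
$$\mathbb E_Q\sup_{z\in\mathcal B(x)\cap D}c_u(z,y)\le v .$$

**The classifier.** Draw $t$ uniformly from $[-1,1]$. For $z\in D$, let $h_t(z)=+1$ if $u(z)>t$, and $h_t(z)=-1$ otherwise. For each $(x,y)$, the probability that $h_t$ differs from $y$ somewhere on $\mathcal B(x)\cap D$ equals the supremum above. So for some fixed $t$, this event has $Q$-probability at most $v$.

Define $F(z)=+1$ if $h_t=+1$ at all points of $D$ in some neighborhood of $z$, and $F(z)=-1$ otherwise. The set $\{F=+1\}$ is open. Since $\mathcal B(x)$ is open and $D$ is dense, $h_t\equiv y$ on $\mathcal B(x)\cap D$ implies $F\equiv y$ on $\mathcal B(x)$. Hence $\operatorname{rob}_Q(F)\le v$.

**The corruption.** Choose $N$ with $v_N\ge v-\tau$, and set $Z=D_N$. Call $(\mathcal B(x)\cap Z,\,y)$ the type of $(x,y)$. There are finitely many types.

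Consider the following finite game. One player chooses $f\in\{\pm1\}^Z$. The other chooses, for each type whose set is nonempty, a point of that set. The payoff is the $Q$-probability that the set is nonempty and $f$ misclassifies the chosen point. Against a mixture of classifiers with mean $u'$, the best response has payoff $R_N(u')$. So the game has value $v_N$.

By von Neumann's minimax theorem, some mixed strategy of the second player has payoff at least $v_N$ against every $f$. Let $a$ follow this strategy, leaving $x$ unchanged when $\mathcal B(x)\cap Z$ is empty. Then every $f$ satisfies
$$\Pr_{Q^a}[z\in Z,\ f(z)\ne y]\ge v_N\ge\operatorname{rob}_Q(F)-\tau .\qquad∎$$

**More labels.** For a finite label set, let $u(z)$ be a probability vector and put $c_u(z,y)=1-u_y(z)$. The compactness and minimax steps are unchanged. In the update of Section 3, use $r_j(x,y)=\sup_{z\in\mathcal B(x)\cap D}c_u(z,y)$. The proof of Theorem 4 then bounds the average of $\mathbb E_Pr_j$. Let $F_j(z)=y$ if $u_y>\frac12$ at all points of $D$ near $z$, with a default label if there is no such $y$. This classifier is robustly correct whenever $r_j<\frac12$, so $\operatorname{rob}_P(F_j)\le2\,\mathbb E_Pr_j$.

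### A.2 Generative models without densities

*Proof of Corollary 5.* Let $\xi\sim\mathcal N(0,s^2I)$ with $s^2=\rho^2/(2\log(8d/\gamma))$, so that $\Pr[\|\xi\|_\infty\ge\rho]\le\gamma/4$. Obtain $P'$ and $Q'$ by adding $\xi$ to the inputs. Joint convexity of the KL divergence gives $\mathrm{KL}(P'\|Q')\le W^2/(2s^2)$.

Run the procedure on $Q'$ at radius $\varepsilon+\rho$. When it produces a corruption $a'$, call the standard learner on the corruption that outputs $a'(x+\xi,y)$ if $\|\xi\|_\infty<\rho$, and $x$ otherwise. This corruption has radius $\varepsilon+2\rho$. The answer has expected error at most $\alpha+\gamma/4$ on $(P')^{a'}$.

By (2), with $\gamma/2$ in place of $\gamma$, the output has expected robust error at most $\alpha+3\gamma/4$ on $P'$. When $\|\xi\|_\infty<\rho$, the ball of radius $\varepsilon+\rho$ around $x+\xi$ contains the ball of radius $\varepsilon$ around $x$. So passing back to $P$ costs at most another $\gamma/4$. ∎

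### A.3 Learning the generative model

*Proof of Corollary 7.* We first show that $\mathcal P$ is $(m,\eta+\log(N)/m)$-generable for every $m\ge1$, following Yang and Barron [28]. The case $N=1$ is immediate, so let $N\ge2$.

Put the uniform prior on $Q_1,\dots,Q_N$. Let $M_t$ be the posterior predictive distribution after $t$ samples. By the chain rule,
$$\sum_{t=0}^m\mathbb E\,\mathrm{KL}(P\|M_t)=\mathrm{KL}\Big(P^{\otimes(m+1)}\,\Big\|\,\frac1N\sum_iQ_i^{\otimes(m+1)}\Big)\le\log N+(m+1)\eta .$$
By convexity, the average of $M_0,\dots,M_m$ has expected divergence at most $\eta+\log(N)/(m+1)$.

This average is a mixture of the $Q_i$ with some weights $w_i$. Replace them by a rational probability vector with $w_i'\ge e^{-\delta}w_i$, where $\delta=\log(N)/(m(m+1))$. The divergence increases by at most $\delta$, and the estimator now has countably many outputs.

We may assume $\alpha+\gamma\le1$. Theorem 6 with $m=1+\lfloor4\sqrt{b\log N}/\gamma\rfloor$ gives the claim. ∎

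### A.4 Unlabeled data

*Proof of Theorem 8.* Run the learner for the identity corruption on the $b$ labeled samples. It returns a classifier $g$ whose error $e=\operatorname{err}_P(g)$ satisfies $\mathbb Ee\le\alpha$. Let $\widetilde P$ be the law of $(x,g(x))$. Its total variation distance from $P$ is at most $e$, and we can sample from it using unlabeled data.

Estimate the input marginal from $m$ unlabeled samples, and attach an independent uniform label. The resulting model satisfies $\mathbb E\,\mathrm{KL}(\widetilde P\|Q)\le\kappa+\log2$. We run the procedure on $Q$ and analyze it with respect to $\widetilde P$.

In round $j$, draw $b$ fresh inputs. Run the learner for $a_j$ on each of their $2^b$ labelings. The true labeling yields a candidate $f^*$ with $\mathbb E\operatorname{err}_{P^{a_j}}(f^*)\le\alpha$. Hence $\mathbb E\operatorname{err}_{\widetilde P^{a_j}}(f^*)\le2\alpha$.

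Let $f_j$ be the candidate with the least empirical error on $v=\lceil2b/\gamma^2\rceil$ fresh samples from $\widetilde P^{a_j}$. By Hoeffding's maximal inequality, its expected error exceeds that of $f^*$ by at most $\sqrt{b\log2/(2v)}\le\gamma/2$.

Take $\lambda=\tau=\gamma/12$ and $k=\lceil144(\kappa+1)/\gamma^2\rceil$. Then (1) gives $\mathbb E\operatorname{rob}_{\widetilde P}(F_J)\le2\alpha+\gamma$, and so $\mathbb E\operatorname{rob}_P(F_J)\le3\alpha+\gamma$. We used $m+k(b+v)$ unlabeled samples.

For a family of $N$ distributions, apply the estimator of Appendix A.3 to the input marginals with $m=1+\lfloor\sqrt{b\log N}\rfloor$. ∎

## B Omitted proofs for the two data models

### B.1 Fixed corruptions in the Gaussian model

We use only $\|\theta\|_2=\sqrt d$. Fix a corruption, and predict $\operatorname{sgn}\langle w,z\rangle$, where
$$w=\frac1b\sum_{i=1}^by_ix_i=\theta+\frac\sigma{\sqrt b}g' .$$
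Write the corrupted test point as $yz=\theta+\sigma g+\Delta$ with $\|\Delta\|_2\le\sqrt d/4$. Here $g$ and $g'$ are standard Gaussian vectors, and $g'$ is independent of $(g,\Delta)$. Then
$$\langle w,yz\rangle\ge\tfrac34d+\zeta,\qquad \zeta=\sigma\langle\theta,g\rangle+\frac\sigma{\sqrt b}\langle g',yz\rangle .$$
Since $\sigma\ge1$, we have $\mathbb E\|z\|_2^2\le2(1+\sigma^2)d+d/8\le5\sigma^2d$. Hence $\mathbb E\zeta^2\le\sigma^2d+5\sigma^4d/b$. By Chebyshev's inequality, the expected error is at most
$$\frac{16}9\Big(\frac{\sigma^2}d+\frac{5\sigma^4}{bd}\Big)\le\frac{16}9\Big(\frac1{200}+\frac5{40000}\Big)<0.01 .\qquad∎$$

### B.2 Fixed corruptions in the subspace model

It suffices to treat $\ell_2$-radius $\sqrt d/10$, since this ball contains the $\ell_\infty$-ball of radius $1/10$. Let $h=\sqrt{d/2}$. By Gaussian concentration, with probability $1-e^{-\Omega(d)}$,
$$\|\Pi_yx\|_2\ge0.95h\qquad\text{and}\qquad\|\Pi_{-y}x\|_2\le0.255h .$$
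The perturbation has length less than $0.142h$. On this event, the corrupted point therefore satisfies $\|\Pi_yz\|_2\ge2\|\Pi_{-y}z\|_2$, and so
$$\|\Pi_yz\|_2^2-\|\Pi_{-y}z\|_2^2\ge\tfrac35\|z\|_2^2>0 .$$

Predict the sign of $\sum_{i=1}^by_i\langle x_i,z\rangle^2$. The training set is independent of $(z,y)$. Conditionally on $(z,y)$, the variables $yy_i\langle x_i,z\rangle^2$ are i.i.d. with mean
$$\tfrac{15}{32}\big(\|\Pi_yz\|_2^2-\|\Pi_{-y}z\|_2^2\big)\ge\tfrac9{32}\|z\|_2^2$$
and second moment at most $3\|z\|_2^4$. By Chebyshev's inequality, the expected error is at most $38/b+e^{-\Omega(d)}$. For $b=4000$ and large $d$, this is less than $0.01$. ∎
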